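# Listing the Maximal Elements of a Minimal I-Map Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivalence classes of minimal I-maps of a dependency model are partially ordered, and Forbes gave an algorithm for finding one maximal element. We show how to find all of them. We give two characterisations, each with an application. For any semi-graphoid on $n$ variables, the maximal elements can be counted in time $2^{O(n)}$ and then listed, sparsest first, in polynomial time each. For the model of a given Bayesian network with hidden and selection variables no exponential phase is needed: the first $k$ maximal elements can be listed in time $k^2n^{O(1)}$.

## 1 Introduction

A directed acyclic graph (DAG) is an *I-map* of a dependency model if every independency it displays holds in the model. Up to equivalence, I-maps are partially ordered by the independencies they display. The *maximal elements* of this order, also called inclusion-optimal, are the Bayesian network structures which cannot be simplified further.

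The learning theorem of Forbes [10, Theorem 4] states that the *FindMaximal* algorithm returns one maximal element. The aim there is an I-map with the fewest edges, and the maximal elements are assumed to differ little in size. They can differ greatly. For an undirected graph they are its minimal triangulations, and the two minimal triangulations of $K_{2,n-2}$ have $2n-3$ and $\binom n2-1$ edges. We therefore ask for all the maximal elements.

Later greedy algorithms also return a single one [5, 6, 14, 21]. Nielsen, Kočka and Peña [15] reach each one with positive probability under the composition axiom, but cannot tell when all have been seen. Dynamic programming over subsets [13] handles conditions on one parent set at a time, and maximality is not such a condition. The only general method we know of for obtaining every maximal element is exhaustive search, for instance through all $n!$ orderings as in [17]. Efficient listing is known for undirected graphs, with total time quadratic [3] and later linear [2] in the number of answers.

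In Section 3 we characterise the set of maximal elements in two ways. In Section 4 we obtain the following results, where $N$ is the number of maximal elements.

- Under Forbes's hypotheses, all of them can be listed in order of size in total time $2^{O(n)}+Nn^{O(1)}$ (Theorem 5). An exponential term is unavoidable even for finding one.
- For the model of a given DAG with hidden and selection variables, they can be listed in total time $N^2n^{O(1)}$ (Theorem 6).

## 2 Preliminaries

The variables are $U=\{1,\dots,n\}$, and $X+x$ and $X-x$ denote adding and removing an element. The statement $I(X,Z,Y)$ says that $X$ is independent of $Y$ given $Z$. As in [10], a *dependency model* $M$ is a semi-graphoid, that is, a set of statements satisfying symmetry, decomposition, weak union and contraction. Running times refer to a random access machine.

In a DAG $\mathcal G$, the variable $x$ has parents $\Pi_x$ and *family* $F_x=\Pi_x+x$. The subgraph induced by $W$ is $\mathcal G[W]$. An edge $v\to x$ is *covered* if $\Pi_x=F_v$. A DAG without v-structures is *perfect*. Its skeleton is chordal, and its d-separations are the separations of the skeleton.

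We write $\mathcal G\preceq\mathcal H$ if every d-separation of $\mathcal G$ holds in $\mathcal H$. An I-map is *maximal* if no I-map lies strictly above it, and its equivalence class is then a maximal element. These are the maximal elements of [10], because every I-map lies below a minimal one, and among minimal I-maps of $M$ the relation $\mathcal G\preceq\mathcal H$ says that $\mathcal G$ is a minimal I-map of $\mathcal H$.

We use six known results. The first is due to Verma and Pearl [22].

**Fact 1** *Fix a topological sort of $\mathcal G$, and let $A_x$ be the set of variables up to and including $x$. Then $\mathcal G$ is an I-map of $M$ if and only if $I(x,\Pi_x,A_x\setminus F_x)$ holds for all $x$.*

By decomposition and contraction, deleting $y\to v$ from an I-map leaves an I-map exactly when $I(v,\Pi_v-y,y)$ holds. Chickering [5] has described the order $\preceq$, proving a conjecture of Meek.

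**Fact 2** *$\mathcal G\preceq\mathcal H$ if and only if $\mathcal H$ arises from $\mathcal G$ by covered edge reversals and edge deletions.*

A covered edge stays covered in any induced subgraph containing it. Hence $\mathcal G\preceq\mathcal H$ implies $\mathcal G[W]\preceq\mathcal H[W]$ for every $W$.

An edge is *compelled* if it has the same direction in all equivalent DAGs, and *reversible* otherwise. The reversible edges divide the variables into connected *chain components*. Let $P_x$ be the set of parents joined to $x$ by compelled edges. The next two results are from Andersson, Madigan and Perlman [1] and from Chickering's edge labelling algorithm [4].

**Fact 3** *Each chain component induces a chordal graph. Its variables have the same set $P_x$, which lies outside the component. The equivalent DAGs are obtained by choosing a perfect orientation of each component independently. Any clique of a chordal graph, in any order, begins a topological sort of some perfect orientation.*

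**Fact 4** *Let $v$ be the last parent of $x$ in a topological sort. If $P_v\subseteq\Pi_x\subseteq F_v$ then $P_x=P_v$. Otherwise $P_x=\Pi_x$.*

Richardson and Spirtes [19] have shown that a DAG with hidden and selection variables induces, on its observed variables, the model of an *ancestral graph*. This graph can be computed in polynomial time. It has directed, bidirected and undirected edges, and no directed cycle. No arrowhead points into the set $S$ of endpoints of undirected edges.

Call a set *closed* if it contains $S$ and the parents of its members, and let $\langle X\rangle$ be the least closed set containing $X$. For $W$ closed and $v\in W$, the *district* $D_W(v)$ consists of the variables joined to $v$ by bidirected paths within $W$, including $v$. Let $\Phi_W(v)$ be this district together with the parents of its members. The undirected graph $K(W)$ on $W$ has the undirected edges of the ancestral graph and has every $\Phi_W(v)$ made complete. It grows with $W$, and for a DAG it is the moral graph of the subgraph on $W$. The separation criterion of [19] reads as follows.

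**Fact 5** *$I(X,Z,Y)$ holds in an ancestral graph if and only if $Z$ separates $X$ from $Y$ in $K(\langle X\cup Y\cup Z\rangle)$.*

The criterion is usually stated for the anterior set of $X\cup Y\cup Z$. Our closed set differs from it only by undirected components that are disconnected from the rest.

A *triangulation* of an undirected graph is a chordal supergraph on the same variables. The last result is due to Brosse, Limouzy and Mary [2].

**Fact 6** *The inclusion-minimal triangulations of a graph can be listed with polynomial time between outputs.*

## 3 Maximal Elements

In this section we first select one DAG from each maximal element by local conditions. We then show, for ancestral graphs, how to recognise that a list of maximal elements is complete. The proofs are in Appendices A and B.

### 3.1 Arbitrary Dependency Models

**Definition 1** *A variable $x$ of a DAG is* tight *if there are no $v\in F_x\setminus P_x$, $y\in F_x-v$ and $Z$ such that*
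$$P_x-y\subseteq Z\subseteq F_x-v-y\quad\text{and}\quad I(v,Z,y)\in M .$$

The following theorem restates the stopping condition of Chickering's backward search [5] in terms of a single DAG.

**Theorem 1** *An I-map is maximal if and only if all its variables are tight.*

Tightness depends on $P_x$, which is not determined by $\Pi_x$. To compute it locally we attach a *search tree* to each DAG, in the spirit of Gessel and Sagan [12].

The root is an extra vertex $0$. Its children are the variables without parents, and we visit them in increasing order. To visit $v$, append it to a list. The tree children of $v$ are the variables whose only unlisted parent was $v$, and we now visit these in increasing order.

The final list is both a topological sort and the preorder of the tree. Define $A_v$ from this list. A tree and a choice of parent sets arise from a DAG in this way exactly when, for every $x$ with tree parent $v$,
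$$\Pi_x=\emptyset\ \text{ if }v=0,\qquad v\in\Pi_x\subseteq A_v\ \text{ if }v\ne0. \tag{1}$$
Indeed, (1) says that $v$ is the last parent of $x$ in the preorder, so by induction the search reproduces the tree.

Let $x$ have tree parent $v$. We use the following terms.

- $x$ *continues* $v$ if $v\neq0$ and $P_v\subseteq\Pi_x\subseteq F_v$. By Fact 4 this means that $v\to x$ is reversible.
- $C_x$ is the union of $\{x\}$ and the sets $C_y$ of the variables $y$ which continue $x$.
- $x$ *follows* $v$ if it continues $v$ and $\min C_x=\min C_v$.
- $Y_x=Y_v+x$ if $x$ follows $v$ and $v\to x$ is covered. Otherwise $Y_x=\{x\}$.

**Definition 2** *A DAG is* canonical *if, whenever $x$ follows $v$, (i) $Y_v\subseteq\Pi_x$, and (ii) if $v\to x$ is covered then $v<x$.*

**Theorem 2** *Every equivalence class contains exactly one canonical DAG.*

For example, $1\to3\to2$ is canonical. Of its two equivalents, $2\to3\to1$ violates (i) and $1\leftarrow3\to2$ violates (ii).

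The maximal elements therefore correspond one-to-one to the canonical I-maps whose variables are all tight.

### 3.2 Hidden and Selection Variables

Now let $M$ be the model of an ancestral graph. An ordering $\theta$ of a closed set is *causal* if $S$ comes first and parents precede their children. Its *boundary DAG* $\mathcal G_\theta$ gives each variable, as parents, the least set of predecessors which makes it independent of the other predecessors. Fact 5 yields the following description, familiar from [18] and [20].

- For $v\notin S$, the family of $v$ is $\Phi_{A_v}(v)$, where $A_v$ is the prefix of $\theta$ ending at $v$.
- Two variables of $S$ are adjacent when they are joined by an undirected path whose interior comes after both. Thus $\mathcal G_\theta[S]$ is a perfect orientation of a triangulation of $K(S)$.

In particular, if $\theta|R$ is the restriction of $\theta$ to a closed set $R$, then
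$$\mathcal G_{\theta|R}\text{ is a subgraph of }\mathcal G_\theta[R]. \tag{2}$$

The next theorem shows that causal orderings suffice. The ordering in its proof resembles the best matching topological sort used for DAG models in [10] and [16].

**Theorem 3** *From any I-map $\mathcal G$ of $M$ one can compute, in polynomial time, a causal ordering $\beta$ with $\mathcal G\preceq\mathcal G_\beta$.*

Even here $N$ can be superexponential. Take a bidirected clique on $n/2$ variables and give each its own parent. Place these parents first and the clique in any order. The resulting boundary DAGs have different skeletons. By Fact 4 the only reversible edge is the one into the first clique variable, and all variables are tight. Hence $N\ge(n/2)!$.

We generate causal orderings in two ways. For each minimal triangulation of $K(S)$, fix a causal ordering of $U$ which begins with a topological sort of a perfect orientation of that triangulation. We call it a *seed*. If $S$ is empty there is one seed.

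The second way combines two known orderings. For $w\notin S$, put $D=D_{A_w}(w)$. Remove from $U$ the variables outside $D$ which have a bidirected edge to $D$, together with their descendants. What remains is a closed set $R_\theta(w)$, called a *region* of $\theta$. Here and below, descendants are taken in the ancestral graph.

**Function** *Splice*: *Ordering* × *Closed Set* × *Variable* × *Variable* → *Ordering*

*Splice*$(\theta,B,s,x)$

1. Let $B^\circ$ be $B$ without $s$, $x$ and their descendants.
2. **return** $B^\circ$ in the order $\theta$, then $s$, then $x$ if $x\ne s$, then the other variables in the order $\theta$.

**Definition 3** *A* splice *of a pair $(\theta,\theta')$ of causal orderings of $U$ is a causal ordering of the form* Splice$(\theta,B,s,x)$*, where $s,x\notin S$ and $B$ is either $\langle\{s,x\}\rangle$ or the intersection of a region of $\theta$ with a region of $\theta'$.*

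We allow $\theta=\theta'$. A pair has $O(n^4)$ splices. A set $\mathcal L$ of causal orderings of $U$ *absorbs* a DAG $\mathcal G$ if $\mathcal G\preceq\mathcal G_\theta$ for some $\theta\in\mathcal L$. The following theorem is our second characterisation.

**Theorem 4** *$\mathcal L$ absorbs every I-map of $M$ if and only if it absorbs the boundary DAG of every seed and of every splice of a pair from $\mathcal L$.*

## 4 Applications

Each characterisation gives a listing algorithm. The first learns from independence tests, as *FindMaximal* does. The second takes a graph as its input.

### 4.1 An Exact Learning Algorithm for All Maximal Elements

Let $X_x$ be the set of variables in the search subtree rooted at $x$. The *record* of $x$ is
$$(x,\Pi_x,P_x,A_x,X_x,C_x,Y_x),$$
and the root has the record $\sigma_0=(0,\emptyset,\emptyset,\emptyset,U,\emptyset,\emptyset)$. There are $2^{O(n)}$ possible records. A record for $x$ is *admissible* under a record for $v$ if the following conditions hold. All of them can be evaluated from the two records and $M$.

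1. Condition (1) holds, and $x\in C_x\subseteq X_x$.
2. If $x$ continues $v$, then $P_x=P_v$ and $C_v\cap X_x=C_x$. Otherwise $P_x=\Pi_x$ and $C_v\cap X_x=\emptyset$.
3. $Y_x$ has the value prescribed in Section 3.1, and the pair $v,x$ satisfies Definition 2.
4. $I(x,\Pi_x,A_x\setminus F_x)\in M$, and $x$ is tight.

Let $\sigma$ be a record for $v$. We count the ways $f(\sigma,B,j,e)$ of arranging a set $B$ into the last subtrees under $v$, with admissible records, with roots greater than $j$, and with $e$ edges of the DAG pointing into $B$. For $B=\emptyset$ the count is $1$ if $e=0$ and $0$ otherwise. For $B\neq\emptyset$,
$$f(\sigma,B,j,e)=\sum_{\rho}\ \sum_{e_1+e_2=e-|\Pi_x|} f(\rho,X_x-x,0,e_1)\,f(\sigma,B\setminus X_x,x,e_2). \tag{3}$$
Here $\rho=(x,\Pi_x,\dots)$ ranges over the records admissible under $\sigma$ for which
$$x>j,\qquad X_x\subseteq B,\qquad A_x=A_v\cup(X_v\setminus B)\cup\{x\}.$$

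The algorithm tabulates $f$ and reads DAGs from the table by the standard recursive method [9].

**Theorem 5** *Let $M$ be any dependency model on $n$ variables, given by independence tests. In time and space $2^{O(n)}$ one can compute the number $N$ of its maximal elements and a table with the following property. For some numbering of the maximal elements by non-decreasing number of edges, a DAG in the $k$th is obtained from $k$ in time $n^{O(1)}$, without further tests.*

*Proof.* Each term of (3) chooses the first remaining subtree and the record of its root. Expanding $f(\sigma_0,U,0,e)$ therefore counts, once each, the trees with admissible records and $\sum_x|\Pi_x|=e$ in which $X_x$ is the subtree of $x$ and $A_x$ is its preorder prefix.

By condition 1, such a tree is the search tree of the DAG with parent sets $\Pi_x$. Condition 2 forces each $P_x$ to have its true value, by Fact 4 and induction from the root. Conditions 1 and 2 do the same for $C_x$, by induction from the leaves. Condition 3 then fixes $Y_x$ and says that the DAG is canonical. By Fact 1 and Theorem 1, condition 4 says that it is a maximal I-map.

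Conversely, the true records of a canonical maximal I-map are admissible. By Theorem 2, $f(\sigma_0,U,0,e)$ is the number of maximal elements with $e$ edges.

The table has $2^{O(n)}$ entries, which we compute in order of $|B|$. Each is a sum of $2^{O(n)}$ terms and has $O(n^2)$ bits. Admissibility is decided with $O(n^22^n)$ tests. We also store the partial sums of (3).

Given $k$, first determine $e$ and the rank among the maximal elements with $e$ edges. Binary search in the partial sums locates the term of (3) containing that rank, using $O(n)$ comparisons. Division with remainder splits the rank within this term into ranks for its two factors, and we recurse. Each search fixes the record of one variable, so there are $n$ searches. ∎

By Fact 2 an I-map with the fewest edges is maximal, so the first DAG listed has the fewest edges of any I-map. Choosing $k$ at random gives a uniformly random maximal element.

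The exponential term cannot be removed, by the argument used in [11]. Consider the model with no nontrivial independency, and the $\binom n22^{n-2}$ models obtained by adding one statement $I(x,Z,y)$ and its symmetric form. A complete DAG is maximal only for the first model, and each test distinguishes that model from at most one of the others. A deterministic algorithm thus needs $\binom n22^{n-2}$ tests in the worst case to output even one maximal element.

### 4.2 Listing with Hidden and Selection Variables

Let $M$ be given by an ancestral graph. The following function makes upward transitions in the partial order until none is left.

**Function** *Ascend*: *DAG* → *Ordering*

*Ascend*$(\mathcal G)$

1. **while** some $x$ is not tight, with $v,y,Z$ as in Definition 1, **do** reorient the chain component of $x$ so that $\Pi_v=Z+y$, and delete $y\to v$.
2. **return** the causal ordering given by Theorem 3.

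The proof of Theorem 1 shows that step 1 is possible and preserves I-maps. It is performed at most $\binom n2$ times.

The set $Z$ is found by a known device [24]. Put $L=P_x-y$, $Q=F_x-v-y$ and $W=\langle L+v+y\rangle$. Suppose $I(v,Z,y)$ holds with $L\subseteq Z\subseteq Q$. By Fact 5 and the monotonicity of $K$, the set $Z\cap W$ separates $v$ from $y$ in $K(W)$, and so does its superset $Q\cap W$. By Fact 5 again, $I(v,Q\cap W,y)$ holds. It is therefore enough to test $Z=Q\cap W$.

Thus, given an I-map $\mathcal G$, *Ascend* returns in polynomial time a causal ordering whose boundary DAG is maximal and lies above $\mathcal G$.

**Function** *ListMaximal*: *Ancestral Graph* → *List of DAGs*

To *insert* an ordering $\pi$, compute $\theta=$ *Ascend*$(\mathcal G_\pi)$. If $\mathcal G_\theta$ is not equivalent to an earlier output, output it and add $\theta$ to $\mathcal L$.

1. Let $\mathcal L=\emptyset$.
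2. **for** each seed, generated using Fact 6, **do**
   - insert the seed;
   - **while** $\mathcal L\times\mathcal L$ has an unprocessed pair **do** insert all splices of that pair and mark it processed.

**Theorem 6** *Given an ancestral graph on $n$ variables whose model has $N$ maximal elements,* ListMaximal *outputs exactly one DAG from each. The $k$th output appears within time $k^2n^{O(1)}$, and the function halts within time $N^2n^{O(1)}$.*

*Proof.* The outputs are maximal and pairwise inequivalent. At termination $\mathcal L$ satisfies the condition of Theorem 4. Every maximal I-map then lies below an output, and so is equivalent to it.

Suppose the seed for a minimal triangulation $\Gamma$ ascends to $\theta$. On $S$, the boundary DAG of the seed is a subgraph of the chosen orientation of $\Gamma$. By Fact 2, the skeleton of $\mathcal G_\theta[S]$ is a triangulation contained in $\Gamma$, so it equals $\Gamma$. Different seeds therefore lead to different maximal elements.

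Consequently, while $|\mathcal L|\le k$, at most $k$ seeds have been inserted and at most $k^2$ pairs processed. Each takes polynomial time if earlier outputs are kept in a search structure keyed by skeleton and v-structures, which determine the equivalence class. ∎

An I-map with the fewest edges is therefore found in polynomial time whenever $N$ is polynomial. Without a bound on $N$ the problem is NP-hard, already for undirected graphs [25]. If $M$ is available only through tests but comes from a maximal ancestral graph of bounded degree, that graph can first be learned up to equivalence with polynomially many tests [7].

## 5 Conclusion

We have strengthened the guarantee of one maximal element to a complete list. For arbitrary dependency models the cost is polynomial per element after a single-exponential computation. This is optimal up to the polynomial and the base of the exponential, which we have not tried to minimise. For a given network with hidden and selection variables the total cost is quadratic in the number of elements, up to a polynomial in $n$. We leave open whether this dependence can be made linear, as it can for undirected graphs.

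## Appendix A

This appendix contains the proofs for Section 3.1.

**Proof of Theorem 1.** By Fact 2, an I-map $\mathcal G$ fails to be maximal exactly when deleting an edge from some equivalent DAG leaves an I-map.

Suppose $v,y,Z$ show that $x$ is not tight. The set $F_x\setminus P_x$ is a clique of the chain component of $x$. By Fact 3 we can reorient this component to begin with $(Z+y)\setminus P_x$ followed by $v$. Then $v$ has parents $Z+y$, and $y\to v$ can be deleted.

Conversely, suppose $y\to v$ can be deleted from an equivalent DAG in which $v$ has parents $\Pi'$. Then $(\Pi'+v)\setminus P_v$ is a clique of a chain component. Let $x$ be its last variable in $\mathcal G$. The clique lies in $F_x\setminus P_x$, and $P_x=P_v$. So $v$, $y$ and $Z=\Pi'-y$ show that $x$ is not tight. ∎

**Proof of Theorem 2.** Fix a chain component, with chordal graph $\Gamma$. Write $\partial C$ for the set of neighbours of $C$ in $\Gamma$ outside $C$. We first describe perfect orientations recursively, much as is done when counting them [23].

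*Peelings.* By Fact 4, a variable has reversible parents only if it continues its tree parent $v$. These parents are then among $v$ and the reversible parents of $v$. Applying this along the tree shows that the component is $C_r$ for one variable $r$, that every edge of $\Gamma$ joins a variable to one of its tree ancestors, and that
$$\partial C_x=\Pi_x\setminus P_x .$$
The tree edges inside the component belong to $\Gamma$. Hence the sets $C_y$, for $y$ continuing $x$, are the connected components of $C_x-x$.

The orientation of $\Gamma$ is thus produced by the following process, which we call a *peeling*. Given a connected set $C$, initially the whole component, pick $x\in C$ adjacent to all of $\partial C$. Direct the edges from $\partial C$ to $x$, and recurse on the connected components of $C-x$.

Conversely, in any peeling every $\partial C$ is a clique, by induction, so the result is a perfect orientation. The variable picked from $C$ is the only one with no parent in $C$. Hence peelings and perfect orientations correspond one-to-one.

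The conditions of Definition 2 can be read from the peeling alone. By Fact 3 it suffices to show that exactly one peeling of $\Gamma$ satisfies them. We need a standard property of chordal graphs.

(†) *If $C$ is connected and $Q\subseteq\partial C$ is a clique, then some variable of $C$ is adjacent to all of $Q$.*

To see this, take a perfect orientation of $\Gamma[Q\cup C]$ beginning with $Q$. Its peeling removes $Q$ and then picks such a variable.

*Runs.* A *run* is a maximal sequence $y_1,\dots,y_r$ in which each variable follows the previous one along a covered edge. Then $Y_{y_i}=\{y_1,\dots,y_i\}$. Suppose a run is to start in a connected set $C$ for which $Q=\partial C$ is a clique. Let $m=\min C$, and let $J$ be the set of variables of $C$ adjacent to all of $Q$. By (†), $J\neq\emptyset$. We show that exactly one run is allowed.

For uniqueness, consider an allowed run. If $y_1=m$, then $m\in J$ and nothing follows $m$, so the run consists of $m$ alone.

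Otherwise the run is increasing by (ii), so its set of variables $Y$ omits $m$. Its edges are covered, so $Y\subseteq J$. Let $C'$ be the component of $C-Y$ containing $m$. The variable picked from $C'$ follows $y_r$, so $Y\subseteq\partial C'$ by (i). Its edge from $y_r$ is not covered, so $Q\not\subseteq\partial C'$. It follows that $C'\cap J=\emptyset$, and in particular $m\notin J$. All neighbours of $C'$ in $C$ lie in $Y\subseteq J$. Therefore
$$C'\text{ is the component of }C-J\text{ containing }m,\qquad Y=C\cap\partial C'. \tag{4}$$
In either case the run is determined by $C$.

For existence, if $m\in J$ we pick $m$. Otherwise define $C'$ and $Y$ by (4). Then $\emptyset\ne Y\subseteq J$, and by (†) there is some $q\in Q\setminus\partial C'$. The set $Y$ is a clique: two nonadjacent members, together with $q$ and a shortest path between them through $C'$, would form a chordless cycle of length at least four.

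Pick the variables of $Y$ in increasing order. Each is adjacent to $C'$, to all of $Q$ and to the rest of $Y$. So each pick is legal, and each after the first follows the previous one along a covered edge. Whichever variable is next picked from $C'$ has $Y$ among its parents and does not have $q$ as a parent. Thus (i) and (ii) hold and the run ends.

In every connected set left by the run, a new run starts, subject to no further condition from the earlier one. Induction on $|C|$ completes the proof. ∎

## Appendix B

This appendix contains the proofs for Section 3.2.

**Proof of Theorem 3.** Let $\theta=(x_1,\dots,x_n)$ be a topological sort of $\mathcal G$. Put $T_j=\{x_1,\dots,x_j\}$ and $W_j=\langle T_j\rangle$. Let $\beta$ list $S$ in the order $\theta$, and then $W_1\setminus S$, $W_2\setminus W_1$ and so on, each with parents before children. Then $\beta$ is causal and every $W_j$ is a prefix of it.

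Fix $j$, and let $\Pi$ be the parent set of $x_j$ in $\mathcal G$. Let $C$ be the component of $x_j$ in $K(W_j)-T_{j-1}$, and let $\partial C\subseteq T_{j-1}$ be its set of neighbours in $K(W_j)$. Since $I(x_j,\Pi,T_{j-1}\setminus\Pi)$ holds in $M$, Fact 5 gives $\partial C\subseteq\Pi$.

Suppose $u\in C$ and $u'$ lie in a common family of $\mathcal G_\beta[W_j]$. If it is the family of a variable outside $S$, then it is complete in $K(W_j)$. If it is the family of a variable in $S$, then $u$ and $u'$ are joined by an undirected path whose interior comes after $u$ in $\theta$, and so avoids $T_{j-1}$. In both cases $u'\in C\cup\partial C$.

Hence $\Pi$ separates $x_j$ from $T_{j-1}\setminus\Pi$ in the moral graph of $\mathcal G_\beta[W_j]$. As $W_j$ is a prefix of $\beta$, the corresponding d-separation holds in $\mathcal G_\beta$. This is true for every $j$, so Fact 1 gives $\mathcal G\preceq\mathcal G_\beta$. ∎

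Two variables are *linked* in a DAG if they lie in a common family. They are unlinked exactly when the remaining variables d-separate them, so being unlinked is preserved upwards in $\preceq$. The following lemma lets a region stand in for a closed set which the algorithm does not know.

**Lemma 1** *Let $\theta$ be a causal ordering of $U$, let $W$ be closed, and let $x\in W\setminus S$. Some region $R$ of $\theta$ contains $W$ and has the property that $\Phi_R(x)\cap W$ is a family of $\mathcal G_\theta[W]$.*

*Proof.* Let $w$ be the last variable of $W\setminus S$ for which $D=D_{A_w}(w)$ contains $x$. The variable $x$ itself qualifies, so $w$ exists. Suppose $u\notin D$ has a bidirected edge to $D$. Then $u$ comes after $w$, and $D_{A_u}(u)\supseteq D$. By the choice of $w$, $u\notin W$.

Since $W$ and $A_w$ are closed, neither contains a descendant of such a $u$. Both therefore lie in $R=R_\theta(w)$. It follows that $D_R(x)=D$, so $\Phi_R(x)$ is the family of $w$ in $\mathcal G_\theta$. ∎

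**Proof of Theorem 4.** Necessity holds because boundary DAGs are I-maps. For sufficiency we extend agreement with a target one step at a time, as in proximity search [8], except that a step may use two known solutions. We prove the following by induction on the size of a closed set $W$.

$(*)$ *For every causal ordering $\tau$ of $W$ there is $\theta\in\mathcal L$ with $\mathcal G_\tau\preceq\mathcal G_\theta[W]$.*

For $W=U$, this and Theorem 3 give the result.

If $W=S$, then $\mathcal G_\tau$ is perfect and its skeleton contains a minimal triangulation $\Gamma$. Let $\pi$ be the seed for $\Gamma$. Then $\mathcal G_\pi[S]$ is a subgraph of a perfect orientation of $\Gamma$, so $\mathcal G_\tau\preceq\mathcal G_\pi[S]$. Since $\mathcal L$ absorbs $\mathcal G_\pi$, restriction to $S$ gives $(*)$.

Now let $W\ne S$, and assume $(*)$ for all smaller closed sets. A *tip* of $W$ is a variable of $W\setminus S$ with no child in $W$ in the ancestral graph. Removing a tip leaves a closed set, and $W$ is the least closed set containing its tips.

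Call $(x,y,W)$ a *gap* if $x$ is a tip of $W$ and $y\in W\setminus\Phi_W(x)$. A *witness* for the gap is a region $R$ of a member of $\mathcal L$ with
$$W\subseteq R,\qquad y\notin\Phi_R(x).$$
By Lemma 1, a witness exists whenever $x$ and $y$ are unlinked in $\mathcal G_\theta[W]$ for some $\theta\in\mathcal L$. In particular, every gap of a smaller closed set has a witness: apply $(*)$ to an ordering $\tau$ ending in $x$, for which $x$ and $y$ are unlinked in $\mathcal G_\tau$.

*Step 1: every gap $(x,y,W)$ has a witness.*

We shall choose a tip $s$ and a set $B\supseteq W-s-x$ allowed by Definition 3, such that $R=B^\circ\cup\{s,x\}$ satisfies $y\notin\Phi_R(x)$.

This is enough. Since $s$ and $x$ are tips, $W-s-x\subseteq B^\circ$. The corresponding output $\pi$ of *Splice* is therefore causal, and $R\supseteq W$ is its prefix ending at $x$. In $\mathcal G_\pi[W]$ the variable $x$ has no child and $y$ is not its parent, so they are unlinked. As $\mathcal L$ absorbs $\mathcal G_\pi$, they are unlinked in some $\mathcal G_\theta[W]$ with $\theta\in\mathcal L$.

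There are three cases.

(a) *$W$ has at most two tips.* Let these be $x$ and $s$, possibly equal, and take $B=\langle\{s,x\}\rangle=W$. Then $R=W$, and $y\notin\Phi_R(x)$.

(b) *Some tip $s\ne x$ has $y\notin\Phi_W(s)$.* Then $(x,y,W-s)$ and $(s,y,W-x)$ are gaps of smaller sets. Let $R_1$ and $R_2$ be their witnesses and take $B=R_1\cap R_2$. Note that $R-s\subseteq R_1$ and $R-x\subseteq R_2$.

If $y\in\Phi_R(x)$, there is a bidirected path in $R$ from $x$ to $y$ or to a child of $y$. If the path avoids $s$, it lies in $R_1$ and gives $y\in\Phi_{R_1}(x)$. Otherwise its part from $s$ onwards lies in $R_2$ and gives $y\in\Phi_{R_2}(s)$. Both are impossible.

(c) *There are two further tips $s$ and $s'$, and $y$ lies in both $\Phi_W(s)$ and $\Phi_W(s')$.* Name them so that $s\ne y$. Neither is in the district of $x$, because $y\notin\Phi_W(x)$. As $x$ has no child in $W$, it lies in neither $\Phi_W(s)$ nor $\Phi_W(s')$.

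Thus $(s,x,W)$ is a gap which falls under case (b), with $s'$ as the other tip. It therefore has a witness $R_2\supseteq W$. Let $R_1$ be a witness for $(x,y,W-s)$, and take $B=R_1\cap R_2$. Since $R\subseteq R_2$ and $x\notin\Phi_{R_2}(s)$, the district $D_R(x)$ omits $s$. It lies in $R-s\subseteq R_1$, so $\Phi_R(x)\subseteq\Phi_{R_1}(x)$, which omits $y$.

*Step 2: $(*)$ holds for $W$.*

Let $\tau$ be a causal ordering of $W$. Its last variable $x$ is a tip. Put $A=W-x$ and $\mathcal H=\mathcal G_{\tau|A}$. For $Q\subseteq A$, let $\mathcal H_Q$ be $\mathcal H$ with $x$ added as a sink with parents $Q$. Then $\mathcal G_\tau=\mathcal H_{Q^*}$, where $Q^*=\Phi_W(x)-x$. Call $Q$ *attained* if $\mathcal H_Q\preceq\mathcal G_\theta[W]$ for some $\theta\in\mathcal L$. We must show that $Q^*$ is attained.

We use the following observation. Let $\theta\in\mathcal L$ satisfy $\mathcal H\preceq\mathcal G_\theta[A]$, and let $B\supseteq W$ be the intersection of a region of $\theta$ with a region of a member of $\mathcal L$. Then every $Q$ with $\Phi_B(x)\cap A\subseteq Q\subseteq A$ is attained.

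To prove this, let $\pi=$ *Splice*$(\theta,B,x,x)$, which is causal because $A\subseteq B^\circ$. By (2), $\mathcal G_\pi[A]$ is a subgraph of $\mathcal G_\theta[A]$, so $\mathcal H\preceq\mathcal G_\pi[A]$. In $\mathcal G_\pi[W]$ the variable $x$ is a sink whose parents lie in $\Phi_B(x)\cap A\subseteq Q$. Fact 1 gives $\mathcal H_Q\preceq\mathcal G_\pi[W]$. Since $\mathcal L$ absorbs $\mathcal G_\pi$, the set $Q$ is attained.

By $(*)$ for $A$, some $\theta\in\mathcal L$ has $\mathcal H\preceq\mathcal G_\theta[A]$. By Lemma 1, one of its regions contains $W$. Taking that region as $B$ shows that $A$ is attained.

Finally, suppose that $Q\supsetneq Q^*$ is attained by $\theta$, and let $y\in Q\setminus Q^*$. Restricting $\mathcal H_Q\preceq\mathcal G_\theta[W]$ to $A$ gives $\mathcal H\preceq\mathcal G_\theta[A]$. No variable of $A\setminus Q$ is linked to $x$ in $\mathcal H_Q$, so none is in $\mathcal G_\theta[W]$. Lemma 1 therefore gives a region $R\supseteq W$ of $\theta$ with $\Phi_R(x)\cap A\subseteq Q$. Step 1 gives a witness $R'$ for the gap $(x,y,W)$. For $B=R\cap R'$ we have $\Phi_B(x)\cap A\subseteq Q-y$, so $Q-y$ is attained.

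Starting from $Q=A$ and repeating this, we find that $Q^*$ is attained. ∎
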